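# Learning from Random Points without Oversampling: Sharp Worst-Case Bounds for Incoherent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** General worst-case guarantees for regression on independent random points lose a logarithmic factor, while sharp guarantees usually assume Gaussian features or well-behaved one-dimensional marginals. We prove that Gordon's inequality between population and empirical norms holds, with its Gaussian constant, under a mild incoherence condition on the kernel. Product kernels satisfy this condition in every fixed dimension $d\ge3$, which has two consequences. First, least squares on a trigonometric hyperbolic cross of dimension $N$ is stable with $(1+\varepsilon)N$ random points, and the smallest eigenvalue obeys the Bai–Yin law. Second, for Sobolev spaces of mixed smoothness, the worst-case error of kernel ridgeless regression on $m$ random points is asymptotic to an explicit constant times the error of the best $m$ linear measurements. For smoothness one, the constant is $\pi$.

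## I. Introduction

Suppose that a learner observes an unknown function $f_0$ through the values
$$y_i=f_0(x_i),\qquad i=1,\dots,m,$$
at points drawn independently from a probability measure $\nu$. A guarantee that holds for all $f_0$ in a class at once depends on comparing
$$\|f\|_2^2=\int f^2\,d\nu\qquad\text{with}\qquad \|f\|_X^2=\frac1m\sum_{i=1}^m f(x_i)^2 .$$
On a space of dimension $N$, matrix concentration gives such a comparison from about $N\log N$ suitably distributed points [1]–[3]. For general spaces the logarithm is necessary, by the coupon collector's problem. Gaussian features need only $(1+\varepsilon)N$ samples [4], [5].

We ask which behavior occurs for the standard spaces of multivariate regression, namely hyperbolic crosses and tensor-product Sobolev spaces. For mixed smoothness $s$, the known error bound for independent uniform points is $m^{-s}(\log m)^{sd}$ [6], whereas the optimal order is $m^{-s}(\log m)^{s(d-1)}$. Krieg, Novak and Sonnleitner [7] asked whether the logarithmic loss can be avoided. See also [8, Section 6.3]. For $L_2$-recovery in dimension $d\ge3$, we settle this question and determine the exact constant. The contributions are as follows.

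- We prove a subsampling inequality in which the usual term "$\log N$ times the largest summand" is replaced by the largest norm of a sum of $O(\log N)$ summands (Theorem 1).
- We deduce Gordon's inequality for all incoherent kernels (Theorem 2), with consequences for exact and noisy labels (Corollaries 3 and 4).
- We show that every oversampling ratio above one suffices on hyperbolic crosses when $d\ge3$, and that this can fail when $d=2$ (Theorem 6).
- We show that, for $d\ge3$ and $s>1/2$, the worst-case error of kernel ridgeless regression exceeds that of optimal linear measurements by the asymptotic factor
$$C_s=\Big(\frac{\pi}{\sin(\pi/(2s))}\Big)^{s}(2s-1)^{1/2-s}\tag{1}$$
(Theorem 7).

### A. Why are existing bounds insufficient?

The optimal order for mixed smoothness can be reached by selecting a subset of a larger random sample [9], [10], or by constructing the points [11]. Both approaches require control over where labels are collected.

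Without such control, Gordon's theorem [5] gives sharp "optimistic rates" for Gaussian features [12], [13]. The distribution-free version [14] loses constants and logarithms. Bounds on the smallest eigenvalue extend to features satisfying moment equivalence [15] or a tail projection condition [16]. These conditions prevent a function from concentrating on a set of vanishing measure. They fail for hyperbolic crosses, which contain univariate Dirichlet kernels of high degree. The universality theory of [17] needs summands of small norm, whereas ours have norm $N/m\asymp1$.

The closest precursor of Theorem 1 is the random paving theorem of Bourgain and Tzafriri [18], revisited by Tropp [19]. It bounds random principal submatrices of an $n\times n$ contraction whose entries are at most $(\log n)^{-1-\eta}$, but it does not locate spectral edges. Our proof lets a random matrix act on low-degree polynomials in the underlying random variables. This is related to the creation and annihilation operator estimates used in free probability, for example in [20].

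### B. Conventions.

Logarithms are natural, kernels are measurable, and Hilbert spaces are separable. The norm of a matrix is its operator norm. In Section IV and the Appendix, the dimension $d$ is fixed, and constants may depend on all fixed parameters.

## II. A Sampling Inequality with the Gaussian Constant

In this section we introduce the condition on the kernel, treat random subsets of a finite family, and then pass to independent points.

### A. Incoherent kernels.

Let $K$ be a real positive semidefinite kernel on $(\Omega,\nu)$. Its reproducing kernel Hilbert space is $\mathcal H_K$, with norm $\|\cdot\|_K$. We call $K$ *$(m,c)$-incoherent* if
$$\sup_x\ \nu\Big\{y:\ |K(x,y)|>\frac{cm}{\log m}\Big\}\le\frac{c}{m\log m}.\tag{2}$$
A sequence $(K_m)$ is *incoherent* if, for every $c>0$, the kernel $K_m$ is $(m,c)$-incoherent for all large $m$. By Markov's inequality, it suffices that for some fixed $\ell$,
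$$\sup_x\int|K_m(x,y)|^\ell\,d\nu(y)=o\big(m^{\ell-1}(\log m)^{-\ell-1}\big).\tag{3}$$
Under the normalization used in Theorem 2, the left side is automatically $O(m^{\ell-1})$ for $\ell\ge2$. Thus (3) asks only for a logarithmic gain.

### B. Subsampling a finite family.

**Theorem 1.** *Let $A_1,\dots,A_M$ be positive semidefinite $n\times n$ matrices, and let $\delta_1,\dots,\delta_M$ be independent Bernoulli variables of mean $q\in(0,1)$. Put $Z=\sum_u\delta_uA_u$ and $\bar Z=\mathbb EZ$. Suppose that an integer $p\ge1$ and a number $\rho>0$ satisfy*
$$\Big\|\sum_{u\in S}A_u\Big\|\le\rho\qquad\text{whenever }|S|\le p,$$
*and put $b=\|\bar Z\|^{1/2}+\sqrt\rho$. For $\theta\in(0,1)$, with probability at least $1-(4n/\theta)e^{-p\theta^2/5}$,*
$$\|\bar Z^{1/2}v\|\le\|Z^{1/2}v\|+(\sqrt\rho+\theta b)\|v\|\qquad\text{for all }v\in\mathbb R^n .$$

**Proof.** *Step 1: vectors of low degree.* The functions
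$$\chi_S=\prod_{u\in S}\frac{\delta_u-q}{\sqrt{q(1-q)}}$$
are orthonormal. Let $\mathcal P_p$ be the space of random vectors $F=\sum_SF_S\chi_S$ with $F_S\in\mathbb R^n$ and $F_S=0$ for $|S|>p$. Write $\|F\|_*^2=\mathbb E\|F\|^2$.

Conditioning on $\delta_u=1$, where $\chi_{\{u\}}=\sqrt{(1-q)/q}$, gives
$$\mathbb E\,\delta_u\|A_u^{1/2}F\|^2=\sum_{S\not\ni u}\big\|A_u^{1/2}\big(\sqrt q\,F_S+\sqrt{1-q}\,F_{S\cup\{u\}}\big)\big\|^2.$$
Define two arrays indexed by all pairs $(u,S)$:
$$U_{u,S}=\sqrt q\,A_u^{1/2}F_S,\qquad V_{u,S}=\begin{cases}\sqrt{1-q}\,A_u^{1/2}F_{S\cup\{u\}},&u\notin S,\\ -\sqrt q\,A_u^{1/2}F_S,&u\in S.\end{cases}$$
Their Euclidean norms satisfy $\|U+V\|=\|Z^{1/2}F\|_*$ and $\|U\|=\|\bar Z^{1/2}F\|_*$. Moreover,
$$\|V\|^2=\sum_{|S|\le p}\Big\langle F_S,\sum_{u\in S}A_uF_S\Big\rangle\le\rho\|F\|_*^2 .$$
The triangle inequality yields
$$\big|\,\|Z^{1/2}F\|_*-\|\bar Z^{1/2}F\|_*\big|\le\sqrt\rho\,\|F\|_*\qquad(F\in\mathcal P_p).\tag{4}$$

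*Step 2: arbitrary vectors.* For $t\in(0,1)$, set
$$H_t=tZ+(1-t)\rho I-t(1-t)\bar Z .$$
Since $t(1-t)(x+y)^2\le tx^2+(1-t)y^2$, inequality (4) implies
$$0\le\mathbb E\langle F,H_tF\rangle\le b^2\|F\|_*^2\qquad(F\in\mathcal P_p).$$
Hence multiplication by $D_t=H_t-(b^2/2)I$, compressed to $\mathcal P_p$, is a self-adjoint operator of norm at most $b^2/2$.

The matrix $D_t$ is affine in the $\delta_u$, so it maps $\mathcal P_k$ into $\mathcal P_{k+1}$. On $\mathcal P_{p-1}$, the compression therefore agrees with multiplication itself. Applying it $p$ times to each constant coordinate vector gives
$$\mathbb E\operatorname{tr}D_t^{2p}\le n(b^2/2)^{2p}.$$
By Markov's inequality,
$$H_t\succeq-\frac{\theta^2b^2}{16}I\tag{5}$$
except with probability at most $n(1+\theta^2/8)^{-2p}\le ne^{-p\theta^2/5}$.

*Step 3: choice of $t$.* Let $J=\lceil4/\theta\rceil$. With the stated probability, (5) holds for all $t\in\{1/J,\dots,(J-1)/J\}$. For a unit vector $v$, define $x,y>0$ by
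$$x^2=\langle v,Zv\rangle+\theta^2b^2/16,\qquad y^2=\rho+\theta^2b^2/16 .$$
Then (5) gives $\langle v,\bar Zv\rangle\le x^2/(1-t)+y^2/t$.

Put $t_*=y/(x+y)$ and choose $t=(\lfloor(J-2)t_*\rfloor+1)/J$. Then $t\ge(1-2/J)t_*$ and $1-t\ge(1-2/J)(1-t_*)$, so $(1-2/J)\langle v,\bar Zv\rangle\le(x+y)^2$. It follows that
$$(1-\theta/2)\|\bar Z^{1/2}v\|\le x+y\le\|Z^{1/2}v\|+\sqrt\rho+\theta b/2 .$$
Since $\|\bar Z^{1/2}v\|\le b$, the result follows. ∎

### C. Independent points.

We shall regard the sample as a random subset of a slightly larger pool, from which strongly correlated points have been discarded. The pool exists only in the proof.

We use the following case of the matrix Freedman inequality [21, Theorem 1.2]. If $Y_1,\dots,Y_M$ are adapted $n\times n$ matrices with $0\preceq Y_u\preceq rI$ and $\sum_u\mathbb E_{u-1}Y_u\preceq I$ almost surely, then for $0<\theta\le1$,
$$\mathbb P\Big\{\Big\|\sum_u(Y_u-\mathbb E_{u-1}Y_u)\Big\|>\theta\Big\}\le2n\,e^{-\theta^2/(3r)}.\tag{6}$$

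**Theorem 2.** *For every $\varepsilon\in(0,1)$, there are $c\in(0,\varepsilon^2]$ and $m_0\ge3$ with the following property. Let $m\ge m_0$, and let $K$ be an $(m,c)$-incoherent kernel such that*
$$\sup_xK(x,x)\le\gamma m\qquad\text{and}\qquad\|f\|_2\le\|f\|_K\quad(f\in\mathcal H_K).$$
*If $x_1,\dots,x_m$ are independent with law $\nu$, then with probability at least $1-1/m$,*
$$\|f\|_2\le\|f\|_X+(\sqrt\gamma+\varepsilon)\|f\|_K\qquad\text{for all }f\in\mathcal H_K.\tag{7}$$

**Proof.** We may assume $\gamma\le1$. We first treat spaces of dimension $n\le m^4$, with failure probability $1/(2m)$. Write $f(x)=\langle f,\phi(x)\rangle$ with $\phi(x)\in\mathbb R^n$, so that $\Sigma=\int\phi\phi^\top d\nu\preceq I$. Set
$$\theta=(\varepsilon/6)^2,\quad c=\theta^3/44,\quad p=\lceil40\theta^{-2}\log m\rceil,\quad M=\lceil21\theta^{-2}m\log m\rceil,$$
and $\beta=c/(m\log m)$. Then $pc/\log m\le\theta$ and $2\beta M\le\theta$.

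*Step 1: the pool.* Let $B(x)$ be the set in (2), so that $\nu(B(x))\le\beta$. Draw $z_1,\dots,z_M$ independently from $\nu$. Call $u$ *retained* if $z_u\notin\bigcup_{v<u}B(z_v)$, and put
$$Y_u=\frac{\mathbf 1\{u\text{ retained}\}}{M}\,\phi(z_u)\phi(z_u)^\top,\qquad W_u=\int_{B(z_u)}\phi\phi^\top d\nu .$$
We have $\|W_u\|\le\beta m$. The relation $y\in B(x)$ is symmetric, so Fubini's theorem gives $\mathbb EW_u\preceq\beta I$. Also,
$$\Sigma-\sum_{v=1}^MW_v\preceq\sum_{u=1}^M\mathbb E_{u-1}Y_u\preceq\Sigma .$$
Apply (6) with $r=m/M$ to both $(Y_u)$ and $(W_u/(\beta M))$. Except with probability $4m^{-3}$, we obtain $\|\sum_vW_v\|\le2\beta M\le\theta$ and
$$\Sigma-2\theta I\preceq\sum_uY_u\preceq\Sigma+\theta I.\tag{8}$$

*Step 2: the sample.* Select each index independently with probability $q=(1-\theta)m/M$, independently of the pool. Form $x_1,\dots,x_m$ by listing the selected points, truncating the list or completing it with fresh draws as needed. These points are independent with law $\nu$. By Bernstein's inequality, truncation occurs with probability at most $e^{-\theta^2m/2}$.

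Condition on a pool satisfying (8), and apply Theorem 1 to $A_u=(M/m)Y_u$. Any two retained points satisfy $|K(z_u,z_v)|\le cm/\log m$. Gershgorin's theorem, applied to Gram matrices of size at most $p$, therefore allows the choice $\rho=\gamma+\theta$. By (8), the mean $\bar Z=(1-\theta)\sum_uY_u$ satisfies $\Sigma-3\theta I\preceq\bar Z\preceq I$.

Without truncation, $\langle f,Zf\rangle\le\|f\|_X^2$. Hence
$$\|f\|_2\le\|f\|_X+\big(\sqrt{\gamma+\theta}+(1+\sqrt2)\theta+\sqrt{3\theta}\big)\|f\|_K .$$
The coefficient is at most $\sqrt\gamma+6\sqrt\theta=\sqrt\gamma+\varepsilon$. The total failure probability is at most $4m^{-3}+4\theta^{-1}m^{-4}+e^{-\theta^2m/2}$, which is below $1/(2m)$ for large $m$.

*Step 3: arbitrary dimension.* Let $c'$ be the constant just obtained for accuracy $\varepsilon/3$, and now take $c=c'/2$. Draw $n=m^4$ independent points $w_1,\dots,w_n$ from $\nu$. Let $\Sigma'$ be their empirical covariance operator on $\mathcal H_K$. Since $\mathbb E\|\Sigma'-\Sigma\|_{\rm HS}^2\le m^{-2}$, we have $\|\Sigma'-\Sigma\|\le\varepsilon^2/4$ except with probability $O_\varepsilon(m^{-2})$.

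Apply Hoeffding's inequality conditionally on each $w_i$, and take a union bound. Except with probability $O_\varepsilon(m^{-2})$, the kernel $K(w_i,w_j)$ is $(m,c')$-incoherent for the uniform measure on $\{1,\dots,n\}$.

On these events, the finite-dimensional case applies to $K(w_i,w_j)/2$, with $\gamma/2$ in place of $\gamma$. For a sample given by $m$ independent uniform indices, it yields
$$\|f\|_2\le\langle f,\Sigma'f\rangle^{1/2}+\tfrac\varepsilon2\|f\|_K\le\|f\|_X+\Big(\sqrt\gamma+\tfrac{\sqrt2\,\varepsilon}3+\tfrac\varepsilon2\Big)\|f\|_K,$$
which implies (7). The indices are distinct with probability at least $1-m^{-2}$. Conditionally on this, the sampled points are independent with law $\nu$. The failure probability for such points is thus at most $(1/(2m)+O_\varepsilon(m^{-2}))/(1-m^{-2})\le1/m$ for large $m$. ∎

**Remark.** The threshold $m/\log m$ in (2) has the right order. Let $N=\lfloor\gamma m\rfloor$ with $0<\gamma<1$. Let $\phi\in\mathbb R^N$ have $k=\lfloor(\gamma/2)\log N\rfloor$ entries equal to $\pm\sqrt{N/k}$, with uniformly random positions and signs, and zeros elsewhere. Then $\Sigma=I$, and $|K(x,\cdot)|\le3m/\log m$ outside a set of measure $O(k^4/N^2)$. Yet each coordinate is missed by the sample with probability $N^{-1/2+o(1)}$, and these events are pairwise negatively correlated. With probability tending to one, some coordinate is missed, and (7) fails for $\varepsilon<1-\sqrt\gamma$.

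## III. Consequences for Regression

Let $\mathcal H\subset L_2(\nu)$ be a reproducing kernel Hilbert space. For $\kappa>0$, let $K_\kappa$ be its reproducing kernel for the norm
$$\big(\|f\|_2^2+\kappa\|f\|_{\mathcal H}^2\big)^{1/2}.$$
If the original kernel has Mercer eigenvalues $\lambda_j$, then $K_\kappa$ has eigenvalues $\lambda_j/(\lambda_j+\kappa)$. In the next two statements, $\varepsilon$, $c$ and $m\ge m_0$ are as in Theorem 2.

### A. Kernel ridgeless regression.

Let $\hat f$ be the minimum-norm interpolant of $f$ on the sample. Then $f-\hat f$ is the orthogonal projection of $f$ onto the functions vanishing on the sample. Therefore
$$\operatorname{err}(X):=\sup_{\|f\|_{\mathcal H}\le1}\|f-\hat f\|_2=\sup\{\|f\|_2:\ \|f\|_{\mathcal H}\le1,\ \|f\|_X=0\}.\tag{9}$$
No recovery map has smaller worst-case error, since $f$ and $-f$ give the same data when $\|f\|_X=0$. For this identification of ridgeless regression with an optimal recovery map, see [22, Section III-B and Theorem 4].

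**Corollary 3.** *Suppose that $K_\kappa$ is $(m,c)$-incoherent, that $\sup_xK_\kappa(x,x)\le\gamma m$, and that $\gamma'=(\sqrt\gamma+\varepsilon)^2<1$. With probability at least $1-1/m$,*
$$\operatorname{err}(X)^2\le\frac{\kappa\gamma'}{1-\gamma'}.$$

**Proof.** For $f$ in the last supremum of (9), inequality (7) gives $\|f\|_2^2\le\gamma'(\|f\|_2^2+\kappa)$. ∎

### B. Noisy labels.

Now let the pairs $(x_i,y_i)$ be independent copies of a pair $(x,y)$ with $x\sim\nu$ and $\mathbb Ey^2<\infty$. Write $L(f)=\mathbb E(f(x)-y)^2$, and let $\hat L$ be the empirical version. Let $f_\kappa$ minimize $L(f)+\kappa\|f\|_{\mathcal H}^2$, and assume that the minimum $L_\kappa$ is positive.

**Corollary 4.** *Suppose that $K_\kappa$ is $(m,c/2)$-incoherent, that $\sup_xK_\kappa(x,x)\le\gamma m$, and that $(f_\kappa(x)-y)^2\le cL_\kappa m/(2\log m)$ almost surely. With probability at least $1-1/m$, every $f\in\mathcal H$ satisfies*
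$$\sqrt{L(f)}\le\sqrt{\hat L(f)}+(\sqrt\gamma+2\varepsilon)\sqrt{L(f)+\kappa\|f\|_{\mathcal H}^2}.$$

**Proof.** Give the pairs $(f,t)\in\mathcal H\times\mathbb R$ the squared norm $\mathbb E(f(x)-ty)^2+\kappa\|f\|_{\mathcal H}^2$. By optimality, $(f_\kappa,1)$ is orthogonal to $\mathcal H\times\{0\}$. The evaluations $(f,t)\mapsto f(x)-ty$ thus have kernel
$$K_\kappa(x,x')+(f_\kappa(x)-y)(f_\kappa(x')-y')/L_\kappa .$$
On a set of full measure, this kernel is $(m,c)$-incoherent and its diagonal is at most $(\gamma+\varepsilon^2)m$. Apply Theorem 2 and take $t=1$. ∎

This is an optimistic rate of the type proved in [12], [13] for Gaussian features.

### C. Least squares.

Let $V$ be a space of dimension $N$, equipped with the $L_2(\nu)$ norm, and let $K_V$ be its kernel. The stability of least squares on $V$ is governed by the smallest eigenvalue of the empirical covariance matrix,
$$\Lambda(V,X)=\min\{\|f\|_X^2:\ f\in V,\ \|f\|_2=1\}.$$
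Consider an incoherent sequence of such kernels with $\limsup_m\sup_xK_V(x,x)/m\le\gamma<1$. Theorem 2 gives
$$\Lambda(V,X)\ge(1-\sqrt\gamma)^2-o(1)\quad\text{with probability at least }1-1/m.\tag{10}$$

For example, let $V$ consist of the polynomials of degree at most $k$ on the uniform cube $\{-1,1\}^n$, where $1\le k\le n/10$ and $n\to\infty$. Then $K_V(x,x)=N\ge10^k$. Bonami's inequality $\|f\|_4^4\le9^k\|f\|_2^4$ [23, Chapter 9] gives $\|K_V(x,\cdot)\|_4^4\le N^{2.96}$. Hence (3) and (10) hold whenever $N/m\to\gamma<1$, even for degrees proportional to $n$.

## IV. Product Kernels in Fixed Dimension

Let $\nu$ be a product of $d$ probability measures. On each factor, fix a real or complex orthonormal system $(\psi_j)_{j\ge1}$ such that
$$\sum_{j\le n}|\psi_j(x)|^2\le An\qquad\text{for all }n\text{ and }x.\tag{11}$$
Examples are the Chebyshev and Haar systems, and the trigonometric system with frequencies ordered as $0,1,-1,2,-2,\dots$. For $\mathbf j\in\mathbb N^d$, let $\psi_{\mathbf j}$ be the tensor product and put $[\mathbf j]=j_1\cdots j_d$.

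### A. Checking incoherence.

**Lemma 5.** *Let $d\ge3$, $\alpha>1$ and $2\le R=O(m/(\log m)^{d-1})$. Let $K_m(x,y)=\sum_{\mathbf j}b_{\mathbf j}\psi_{\mathbf j}(x)\overline{\psi_{\mathbf j}(y)}$ be real kernels with*
$$0\le b_{\mathbf j}\le C\min\{1,(R/[\mathbf j])^\alpha\}.$$
*Then $(K_m)$ is incoherent, and $\|f\|_4^4\le o(m)\|f\|_{K_m}^4$ uniformly in $f$.*

**Proof.** For $\mathbf a\in\mathbb N_0^d$, let $f_{\mathbf a}$ be the part of the expansion of $f$ with $\lceil\log_2j_i\rceil=a_i$ for all $i$. Put $|\mathbf a|=\sum_ia_i$. Lemma 8 in the Appendix states that
$$\|f\|_\ell^\ell\lesssim\sum_{\mathbf a}2^{(\ell/2-1)|\mathbf a|}\|f_{\mathbf a}\|_2^\ell,\qquad\ell\in\{4,6\}.\tag{12}$$
For $f=K_m(\cdot,x)$, condition (11) gives $\|f_{\mathbf a}\|_2\lesssim2^{|\mathbf a|/2}\min\{1,(R2^{-|\mathbf a|})^\alpha\}$. There are $O((k+1)^{d-1})$ indices with $|\mathbf a|=k$, so
$$\|K_m(\cdot,x)\|_6^6\lesssim R^5(\log R)^{d-1}\lesssim m^5(\log m)^{-4(d-1)}.$$
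Since $4(d-1)>7$, this proves (3) with $\ell=6$.

Next, $2^{|\mathbf a|/2}b_{\mathbf j}\lesssim R^{1/2}$ on the block $\mathbf a$. Thus, for any $f$,
$$\|f\|_4^4\lesssim\Big(\sum_{\mathbf a}2^{|\mathbf a|/2}\|f_{\mathbf a}\|_2^2\Big)^2\lesssim R\,\|f\|_{K_m}^4.\qquad∎$$

### B. Least squares on hyperbolic crosses.

By a hyperbolic cross we mean a set $\Gamma\subset\{\mathbf j:[\mathbf j]\le R\}$ of size $N\asymp R(\log R)^{d-1}$, with $R\to\infty$. We assume that the span of $\{\psi_{\mathbf j}:\mathbf j\in\Gamma\}$ is closed under conjugation, and let $V$ be the space of its real-valued elements.

**Theorem 6.** *Let $d\ge3$ and $N/m\to\gamma\in(0,1)$.*

1. *If $K_V(x,x)=N$ for all $x$, then (10) holds.*
2. *For the trigonometric system, $\Lambda(V,X)\to(1-\sqrt\gamma)^2$ in probability.*
3. *For any system satisfying (11), fix $0<\eta<1-\gamma$. Sample from the density $\varrho(x)=(1-\eta)K_V(x,x)/N+\eta$, and weight $f(x_i)^2$ by $1/\varrho(x_i)$. Then (10) holds with $\gamma/(1-\eta)$ in place of $\gamma$.*

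*For $d=2$, the first assertion is false whenever $1<1/\gamma<2\log2$.*

**Proof.** We have $R\asymp m/(\log m)^{d-1}$, so Lemma 5 proves the first assertion.

For the third, use the kernel $K_V(x,y)/\sqrt{\varrho(x)\varrho(y)}$ and the measure $\varrho\,d\nu$. The diagonal is at most $N/(1-\eta)$. The sixth moment in (3) increases by at most a factor $\eta^{-5}$, so (10) applies.

For the second, let $\hat\Sigma$ be the empirical covariance matrix, and put $g_m(\zeta)=N^{-1}\operatorname{tr}(\hat\Sigma+\zeta I)^{-1}$ for $\zeta>0$. Apply Lemma 9 in the Appendix with $b=\mathbf 1_\Gamma$, for which $T=(N/m)\zeta g_m(\zeta)$. It shows that $g_m(\zeta)$ converges in probability to the unique positive solution of
$$g\,\Big(\zeta+\frac1{1+\gamma g}\Big)=1 .$$
This is the Stieltjes transform at $-\zeta$ of the Marchenko–Pastur law of ratio $\gamma$. The empirical spectral distribution therefore converges to that law, whose support begins at $(1-\sqrt\gamma)^2$. This gives the upper bound matching (10).

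Finally, let $d=2$ and take the Haar system with $\Gamma=\{\mathbf j:\lceil\log_2j_1\rceil+\lceil\log_2j_2\rceil\le k\}$. Here $K_V(x,x)=N=(k+2)2^{k-1}$, and $V$ contains the indicators of $2^k$ disjoint strips of equal area. If $1/\gamma<2\log2$, then $m\le(1-\eta)2^k\log 2^k$ for some $\eta>0$ and all large $k$. By the coupon collector's theorem, some strip is empty with probability tending to one. In that case $\Lambda(V,X)=0$. ∎

### C. The exact worst-case error.

Let $s>1/2$ and $\alpha=2s$. On the torus $\mathbb T^d$ with uniform measure, let $\mathcal H$ be the Sobolev space of mixed smoothness $s$, with kernel
$$\sum_{\omega\in\mathbb Z^d}\lambda(\omega)e^{2\pi i\omega\cdot(x-y)},\qquad\lambda(\omega)=\prod_{i=1}^d(1+|\omega_i|)^{-\alpha}.$$
By [24], the decreasing rearrangement of the eigenvalues satisfies
$$\lambda_j\sim\Big(\frac{2^d(\log j)^{d-1}}{(d-1)!\,j}\Big)^\alpha.\tag{13}$$
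The smallest worst-case error achievable with $m$ arbitrary linear measurements is $\sqrt{\lambda_{m+1}}$.

**Theorem 7.** *Let $d\ge3$ and $s>1/2$. For $m$ independent uniform points,*
$$\frac{\operatorname{err}(X)}{\sqrt{\lambda_{m+1}}}\longrightarrow C_s\qquad\text{in probability},$$
*where $C_s$ is given by (1). In particular, the limit is $\pi$ when $s=1$.*

**Proof.** Put $B=(\pi/\alpha)/\sin(\pi/\alpha)$, so that $C_s^2=(\alpha B)^\alpha/(\alpha-1)^{\alpha-1}$. By (13), $\lambda_{m+1}\sim\lambda_m$ and $\lambda_{\lceil um\rceil}/\lambda_m\to u^{-\alpha}$ for $u>0$. For any $\alpha'\in(1,\alpha)$, the last ratio is $O(u^{-\alpha'})$ uniformly in $u\ge1$. Dominated convergence gives
$$\frac1m\sum_j\frac1{\lambda_m/\lambda_j+w}\longrightarrow\int_0^\infty\frac{du}{u^\alpha+w}=Bw^{1/\alpha-1}\qquad(w>0).\tag{14}$$
By monotonicity, the convergence is locally uniform in $w$. For fixed $w$, the coefficients
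$$b_\omega=\frac1{\lambda_m/\lambda(\omega)+w}\tag{15}$$
satisfy the hypothesis of Lemma 5 with $R=\lambda_m^{-1/\alpha}\asymp m/(\log m)^{d-1}$.

*Upper bound.* For $\kappa=\lambda_m/w$, the kernel $K_\kappa$ has coefficients $wb_\omega$. It is therefore incoherent, and (14) gives $K_\kappa(x,x)/m\to\gamma:=Bw^{1/\alpha}$. Choose $w$ so that $\gamma=1-1/\alpha$. Corollary 3 gives, with probability tending to one,
$$\frac{\operatorname{err}(X)^2}{\lambda_m}\le\frac{\gamma}{w(1-\gamma)}+o(1)=C_s^2+o(1).$$

*Lower bound.* Consider the space of functions vanishing on the sample. Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of the form $\|f\|_2^2$ on this space, relative to $\lambda_m\|f\|_{\mathcal H}^2$. By (9), $\tau_1=\operatorname{err}(X)^2/\lambda_m$.

The kernel with coefficients (15) has squared norm $\lambda_m\|f\|_{\mathcal H}^2+w\|f\|_2^2$. For this kernel, the quantity $T^0$ of Lemma 9 is therefore
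$$T^0_m(w)=\frac1m\sum_j\frac{\tau_j}{1+w\tau_j}.$$
For fixed $\zeta>0$, equations (14) and (17) show that every limit point $t$ of $\mathbb ET$ in that lemma satisfies $t=B(w+1/(\zeta+t))^{1/\alpha-1}$. Equivalently,
$$t\Big(wt+\frac t{\zeta+t}\Big)^{\alpha-1}=B^\alpha .$$
The left side increases strictly in $t$, so the solution is unique. As $\zeta\downarrow0$, it decreases to the positive solution $t(w)$ of
$$t(w)\,\big(1+w\,t(w)\big)^{\alpha-1}=B^\alpha.\tag{16}$$
Let $m\to\infty$ and then $\zeta\downarrow0$ in (18). Since $\operatorname{Var}T\to0$, we conclude that $T^0_m(w)\to t(w)$ in probability for every $w>0$.

Suppose that, for some $\tau\in(0,C_s^2)$, the probability of $\tau_1\le\tau$ does not tend to zero. A diagonal argument provides deterministic samples, of sizes tending to infinity, for which $\tau_1\le\tau$ and $T_m^0(w)\to t(w)$ at every rational $w>0$. The measures $m^{-1}\sum_j\tau_j\delta_{\tau_j}$ on $[0,\tau]$ have mass at most $(1+\tau)T_m^0(1)$. A subsequence thus converges weakly to a finite measure $\mu$, and
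$$t(w)=\int\frac{d\mu(u)}{1+wu}\qquad(w>0).$$
This formula extends $t$ to a positive real-analytic function on $(-1/\tau,\infty)$.

As $w$ decreases, (16) persists by analyticity as long as $1+wt(w)>0$. That quantity cannot reach zero inside the interval, because the right side of (16) is positive. Hence (16) holds on the whole interval.

Now choose $z$ with $C_s^{-2}<z<1/\tau$. The number $y=z\,t(-z)$ lies in $(0,1)$ and satisfies
$$y(1-y)^{\alpha-1}=B^\alpha z>\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}.$$
The right side is the maximum of $y(1-y)^{\alpha-1}$ on $[0,1]$, a contradiction. ∎

## V. Conclusion

We have shown that a logarithmic amount of incoherence is enough for a kernel to satisfy Gordon's inequality with its Gaussian constant. For product kernels in dimension $d\ge3$, this determines the oversampling threshold of least squares and the exact asymptotic worst-case error of kernel ridgeless regression. The following questions are not resolved here:

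(i) the exact constants in dimension $d=2$, where Lemma 5 does not apply and the threshold can exceed one;

(ii) the speed of convergence in Theorems 6 and 7;

(iii) the exact constant when the error is measured in the uniform norm.

## Appendix

We prove the two auxiliary results used in Section IV. For the trigonometric system, the first is a case of an inequality of Temlyakov (see [25]). The second follows the classical leave-one-out method (see [26]), with translation invariance used to identify the mean of a quadratic form.

**Lemma 8.** *Under (11), inequality (12) holds for every $f$ in the closed span of the $\psi_{\mathbf j}$.*

**Proof.** By Fatou's lemma, it suffices to treat finite expansions. Fix $\mathbf a^1,\dots,\mathbf a^\ell$. For each coordinate $i$, mark two indices $k$ with the largest values of $a_i^k$. Let $I_k$ be the set of coordinates in which $k$ is unmarked, and let $g_k$ be the $L_2$ norm of $f_{\mathbf a^k}$ in the variables of $I_k$. By (11) and Cauchy–Schwarz,
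$$|f_{\mathbf a^k}|\le g_k\prod_{i\in I_k}(A2^{a_i^k})^{1/2}.$$
Each variable occurs in exactly two of the $g_k$. Applying Cauchy–Schwarz one variable at a time gives $\int\prod_kg_k\,d\nu\le\prod_k\|f_{\mathbf a^k}\|_2$.

If $u_1\ge\dots\ge u_\ell$ and $\ell\ge4$, then
$$\frac{u_1+u_2}2-\frac1\ell\sum_ku_k\ge\Big(\frac12-\frac1\ell\Big)(u_1-u_2)+\frac{u_2-u_\ell}\ell\ge\frac{u_1-u_\ell}\ell .$$
Use this in each coordinate. With $h_{\mathbf a}=2^{(1/2-1/\ell)|\mathbf a|}\|f_{\mathbf a}\|_2$, we obtain
$$\int\prod_k|f_{\mathbf a^k}|\,d\nu\lesssim\prod_kh_{\mathbf a^k}\prod_{i=1}^d2^{-(\max_ka_i^k-\min_ka_i^k)/\ell}.$$
Bound $\prod_kh_{\mathbf a^k}$ by $\ell^{-1}\sum_kh_{\mathbf a^k}^\ell$. When one $\mathbf a^k$ is fixed, the sum of the last product over the others is bounded by a constant depending on $d$ and $\ell$. Summing proves (12). ∎

For the second lemma, let $\phi(x)=(b_\omega^{1/2}e^{-2\pi i\omega\cdot x})_{\omega}$ for $x\in\mathbb T^d$, indexed by the frequencies with $b_\omega>0$. Write $\phi_i=\phi(x_i)$ for independent uniform points. Put $\Sigma=\operatorname{diag}(b_\omega)$ and $\hat\Sigma=m^{-1}\sum_i\phi_i\phi_i^*$, and let $\Pi$ be the orthogonal projection onto $\ker\hat\Sigma$. For fixed $\zeta>0$, define
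$$G=(I+\hat\Sigma/\zeta)^{-1},\qquad T=\frac{\operatorname{tr}(\Sigma G)}m,\qquad T^0=\frac{\operatorname{tr}(\Sigma\Pi)}m .$$
Passing from real to complex scalars does not change the eigenvalues used in Section IV, and the proof of Lemma 5 covers complex functions.

**Lemma 9.** *Suppose that $b_\omega\le C$, that $\sum_\omega b_\omega\le Cm$, and that $\int|\phi(x)^*v|^4dx\le o(m)\|v\|^4$ uniformly in $v$. Then $\operatorname{Var}T\to0$, and $t=\mathbb ET$ satisfies*
$$t=\frac1m\sum_\omega\frac{b_\omega}{1+b_\omega/(\zeta+t)}+o(1),\tag{17}$$
$$\mathbb E|T-T^0|\le\frac{C\zeta}{\zeta+t}+o(1).\tag{18}$$

**Proof.** Let $G_i$ be $G$ with the $i$th summand omitted, and put $Q_i=\phi_i^*G_i\phi_i/m$. The Sherman–Morrison formula gives
$$G_i-G=\frac{G_i\phi_i\phi_i^*G_i}{m(\zeta+Q_i)},\qquad I-G=\sum_i\frac{G_i\phi_i\phi_i^*}{m(\zeta+Q_i)}.\tag{19}$$
The first operator has rank at most one and norm at most one. Omitting a point thus changes $T$ by at most $C/m$, and the Efron–Stein inequality gives $\operatorname{Var}T=O(1/m)$.

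For fixed $x$, let $Q(x)=\phi(x)^*G\phi(x)/m$. The same inequality gives
$$\operatorname{Var}Q(x)\le\frac{m\,\mathbb E|\phi_1^*G_1\phi(x)|^4}{m^4\zeta^2}\le\frac{o(m)\,(Cm)^2}{m^3\zeta^2}=o(1).$$
By translation invariance, the law of $Q(x)$ does not depend on $x$. Since $\int Q(x)\,dx=T$, its mean is $t$. The same argument with $m-1$ points shows that $\mathbb E|Q_1-t|^2\to0$.

Let $D=\Sigma(I+\Sigma/(\zeta+t))^{-1}$. Multiply the second identity in (19) by $D/m$, then take traces and expectations. Since $|\phi_1^*DG_1\phi_1|/m\le C^2$, we may replace $Q_1$ by $t$, and then $G_1$ by $G$, at a cost of $o(1)$:
$$\frac{\operatorname{tr}D-\mathbb E\operatorname{tr}(DG)}m=\mathbb E\frac{\phi_1^*DG_1\phi_1}{m(\zeta+Q_1)}=\frac{\mathbb E\operatorname{tr}(\Sigma DG)}{m(\zeta+t)}+o(1).$$
As $D+\Sigma D/(\zeta+t)=\Sigma$, this is (17).

Finally, $G\succeq\Pi$, and (19) gives
$$\operatorname{tr}(G-\Pi)=\operatorname{rank}\hat\Sigma-\operatorname{tr}(I-G)\le\sum_i\frac\zeta{\zeta+Q_i}.$$
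Multiplying by $C/m$ and taking expectations proves (18). ∎
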